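\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Assumption}{Assumption}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bL}{\mathbf{\Lambda}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sn}{\mathsf{n}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}

\title{Sharp Delay Dependence of Duality-Based Distributed Optimization in Multi-Cluster Networks}
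\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the asynchronous distributed dual proximal gradient (Asyn-DDPG) algorithm of Wang and Hu, which solves composite problems with affine coupling constraints in multi-cluster networks by using information that is $D$ steps old. The known analysis needs a step-size condition of the form $1/c\ge h+2D^2\rho\|\bZ\|_2^2$ and compact sets containing a dual solution. We prove that the unchanged algorithm converges when $1/c>h/2+\kappa_D\rho\|\bZ\|_2^2$, where $\kappa_D=3\sqrt3D/\pi+\mathcal O(1)$ is defined by a trigonometric equation. Both coefficients are best possible for every $D\ge2$. A second condition determines the whole region of safe step sizes up to a factor $1+\mathcal O(1/D)$. No compact sets are needed, and the dual iterates and the primal estimates converge. The delay factor in the tuned ergodic rate falls from $D^{3/2}$ to $D$, and no safe constant step sizes give a better order. The proof uses a Zames--Falb multiplier that averages over one delay period.
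\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In a multi-cluster network, the agents of each cluster must agree on one decision, while shared constraints couple the decisions of different clusters. Wang and Hu \cite{WH} designed the Asyn-DDPG algorithm for such problems when messages arrive late. Each agent takes a proximal gradient step at every instant and reads the consensus terms from a buffer with a common lag $D$.

The cost of this lag appears in the step sizes. Let $c$ be the gradient step, $\rho$ the multiplier step, $h$ the smoothness constant of the dual cost, and $\bZ$ the matrix of the consensus constraints. The main theorem of \cite{WH} gives an ergodic $\mathcal O(1/T)$ rate if $1/c\ge h+2D^2\rho\|\bZ\|_2^2$. For links that are at most ten steps late, the factor $2D^2$ is already $968$. The purpose of this paper is to find the smallest factor that can take its place.

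\subsection{Literature Review}

The closest work is \cite{WH}, which follows the delay-free cluster method in \cite{WH0}. It bounds a difference across $D$ steps by the Cauchy--Schwarz inequality, and this produces the factor $D^2$. Step-size conditions that are quadratic in the delay also appear for the primal-dual methods of Latafat and Patrinos \cite{LP}, who allow varying lags but assume strong convexity. The dual cost treated here is neither smooth nor strongly convex. For delayed gradient descent, which has no multiplier, linear dependence on the delay is known \cite{ASS,SK}.

Without a lag, the iteration is an instance of the Condat--V\~u method \cite{Condat,Vu}. When the smooth term is also absent, the sharp condition is $1/c>\frac34\rho\|\bZ\|_2^2$ \cite{HMXY,LY,BUG}. Our constant $\kappa_D$ is the delayed counterpart of this $3/4$. The analysis in \cite{BUG} uses subgradient inequalities between consecutive iterates, and we use them across a whole delay period. This device is the multiplier method of O'Shea, Zames and Falb \cite{OS,ZF}, brought to optimization in \cite{LRP}. Frequency analysis and integral quadratic constraints have been applied to other delayed algorithms in \cite{SP,LZSN}. Deriving an ergodic rate from a separate bound on the residuals is also an existing idea; see \cite{DY}. The new ingredient here is an explicit multiplier that reaches the linear stability limit for every lag.

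Other algorithms make different trade-offs. Delay-free parameters are possible if one solves a penalized problem \cite{WLMJ} or changes the way information is exchanged \cite{HCIL,CE}. Momentum improves the dependence on $T$ in synchronous dual methods \cite{BT}, and optimal synchronous methods are known for smooth problems with coupled equalities \cite{Yar}. Our optimality statements concern the Asyn-DDPG iteration with its common lag. They are not lower bounds for all algorithms.

This paper makes three contributions.
\begin{enumerate}
\item We replace $2D^2$ by a constant $\kappa_D<\sqrt3D$, and $h$ by $h/2$, in the step-size condition of \cite{WH}. We also remove the compact sets, prove convergence of the iterates, and bound the primal error (Theorem \ref{th1}).
\item We show that neither coefficient can be lowered for any $D\ge2$ (Theorem \ref{th2}). The region of safe step sizes is identified up to a factor $1+\mathcal O(1/D)$.
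\item We reduce the delay factor in the tuned ergodic rate from $D^{3/2}$ to $D$, and prove a matching lower bound for the algorithm.
\end{enumerate}

We write $\|a\|_{\mathbf E}^2=a^\top\mathbf Ea$ for a symmetric matrix $\mathbf E$. Its extreme eigenvalues are $\tau_{\max}(\mathbf E)$ and $\tau_{\min}(\mathbf E)$, and $\|\cdot\|_2$ is the spectral norm. The Fenchel conjugate of $f$ is $f^\circ$, and $\mathbb I_X$ is the indicator function of $X$. For $\bC\succ0$, let $\mathbf{prox}^{\bC}_f[a]=\arg\min_x\{f(x)+\frac12\|x-a\|^2_{\bC^{-1}}\}$.

\section{Problem Formulation}

We use the model of \cite{WH}.

\subsection{Network Model}

There are $N$ clusters, and cluster $i$ has $n_i$ agents. Its $j$th agent is labeled $ij$. The agents are the vertices of a graph $G$, and the agents of cluster $i$ are the vertices of a subgraph $G_i$. The network has at least two agents.

\subsection{The Optimization Problem}

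Cluster $i$ chooses $x_i\in\R^M$. Given $\bA_i\in\R^{B\times M}$ and $b=\sum_{i,j}b_{ij}\in\R^B$, the network solves
\[
\mathrm{(P1)}\qquad \min_x\ \sum_{i,j}\big(f_{ij}(x_i)+g_{ij}(x_i)\big)\quad\text{subject to}\quad\sum_i\bA_ix_i\le b .
\]

\begin{Assumption}\label{a1}
The graphs $G,G_1,\dots,G_N$ are undirected and connected.
\end{Assumption}

\begin{Assumption}\label{a2}
All $f_{ij}$ and $g_{ij}$ are proper, closed and convex, and $f_{ij}$ is strongly convex with modulus $\sigma_{ij}>0$.
\end{Assumption}

Let $\mathsf L^i$ be the Kronecker product of the Laplacian of $G_i$ with $\mathbf I_M$, and let $\mathsf L^i_j$ be its $j$th column block. Giving each agent two copies of $x_i$ yields the equivalent problem
\begin{align*}
\mathrm{(P2)}\qquad\min_{y,y'}\quad&\sum_{i,j}\big(f_{ij}(y_{ij})+g_{ij}(y'_{ij})\big)\\
\text{subject to}\quad&y_{ij}=y'_{ij},\qquad\sum_j\mathsf L^i_jy_{ij}=0,\qquad\sum_{i,j}n_i^{-1}\bA_iy_{ij}\le b .
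\end{align*}
The three groups of constraints have multipliers $\mu_{ij}$, $\nu_i$ and $\phi\ge0$.

\begin{Assumption}\label{a3}
The Lagrangian of (P2) has a saddle point with $\nu_i^*\in Y_i$ and $\phi^*\in J$, where $Y_i\subseteq\R^{n_iM}$ and $J\subseteq\R^B_+$ are given closed convex sets.
\end{Assumption}

\begin{Remark}
In \cite{WH}, the sets $Y_i$ and $J$ must be compact, so the optimal multipliers have to be located in advance. Here one may take $Y_i=\R^{n_iM}$ and $J=\R^B_+$. Assumption \ref{a3} then holds if some feasible $x$ has each $x_i$ in the relative interiors of the domains of all $f_{ij}$ and $g_{ij}$ \cite[Thm.~28.2]{Rock}.
\end{Remark}

\section{Optimization Algorithm}

This section recalls the construction in \cite{WH}.

\subsection{Dual Problem}\label{sdual}

Agent $ij$ keeps $\alpha_{ij}=(\mu_{ij},\gamma_{ij},\theta_{ij})$, where $\gamma_{ij}$ and $\theta_{ij}$ are its copies of $\nu_i$ and $\phi$. Put $\bW_{ij}=-[\mathbf I_M,\ \mathsf L_j^{i\top},\ n_i^{-1}\bA_i^\top]$ and
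\begin{align*}
H_s(\alpha)&=\sum_{i,j}\big(f^\circ_{ij}(\bW_{ij}\alpha_{ij})+b_{ij}^\top\theta_{ij}\big),\\
H_r(\alpha)&=\sum_{i,j}\big(g^\circ_{ij}(\mu_{ij})+\mathbb I_{Y_i}(\gamma_{ij})+\mathbb I_J(\theta_{ij})\big).
\end{align*}
Orient the edges arbitrarily. Let $\bZ\alpha$ list the differences of the $\gamma$-blocks along the edges of each $G_i$ and those of the $\theta$-blocks along the edges of $G$. The dual problem becomes
\[
\mathrm{(P3)}\qquad\min_\alpha\ H(\alpha)=H_s(\alpha)+H_r(\alpha)\quad\text{subject to}\quad\bZ\alpha=0 .
\]
The $ij$th term of $H_s$ has a Lipschitz gradient with constant $h_{ij}=\|\bW_{ij}\|_2^2/\sigma_{ij}>0$. Let $\bH$ be the diagonal matrix equal to $h_{ij}\mathbf I$ on block $ij$. Let $K$ be the set of saddle points of $H(\alpha)+\omega^\top\bZ\alpha$, that is, the pairs with
\begin{equation}\label{kkt}
0\in\partial H_r(\alpha^*)+\nabla H_s(\alpha^*)+\bZ^\top\omega^*,\qquad\bZ\alpha^*=0 .
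\end{equation}

The set $K$ is nonempty. Indeed, take the optimality conditions of the dual solution in Assumption \ref{a3}, and split their normal vectors to $Y_i$ and $J$ equally among the agents concerned. The remaining $\gamma$-terms sum to zero in each cluster, and the remaining $\theta$-terms sum to zero over the network. By connectivity they lie in the range of $\bZ^\top$, which gives \eqref{kkt}.

Conversely, every $\alpha^*$ in \eqref{kkt} represents a dual solution of (P2). The primal solution minimizes the corresponding Lagrangian. Hence $\nabla f_{ij}^\circ(\bW_{ij}\alpha_{ij}^*)=x_i^*$, where $x^*$ is the unique solution of (P1).

\subsection{Asyn-DDPG Algorithm}

\begin{Assumption}\label{a4}
Messages between neighbors arrive in order and at most $q$ steps late.
\end{Assumption}

Agent $ij$ has a step size $c_{ij}>0$, and edge $e$ has a step size $\rho_e>0$. Let $\bC$ be diagonal and equal to $c_{ij}\mathbf I$ on block $ij$. Let $\bS$ be diagonal, with entry $\rho_e$ for each row of $\bZ$ that belongs to $e$. Set $D=2q+2$. In the notation of \cite{WH}, $D=d+1$, and $\rho_e$ is the parameter $\pi_{ij}$ of one endpoint of $e$.

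With $\alpha^t=\alpha^0$ and $\omega^t=\omega^0$ for $t\le0$, the algorithm is
\begin{align}
\alpha^t&=\mathbf{prox}^{\bC}_{H_r}\Big[\alpha^{t-1}-\bC\Big(\nabla H_s(\alpha^{t-1})+\bZ^\top\big(\omega^{t-D}+\bS\bZ\alpha^{t-D}\big)\Big)\Big],\label{alg1}\\
\omega^t&=\omega^{t-D}+\bS\bZ\alpha^t,\qquad t\ge1 .\label{alg2}
\end{align}
The primal estimates are $y^t_{ij}=\nabla f^\circ_{ij}(\bW_{ij}\alpha^t_{ij})$. Because of the buffers, the same recursion is executed for every delay pattern allowed by Assumption \ref{a4}. Our results hold for every integer $D\ge2$.

\section{Convergence Analysis}

Write $\bL=\bZ^\top\bS\bZ$. The condition in \cite[Thm.~1]{WH} is
\begin{equation}\label{old}
\tau_{\min}(\bC^{-1})\ge\tau_{\max}(\bH)+2D^2\tau_{\max}(\bL).
\end{equation}
We first define the constant that will replace $2D^2$.

\begin{Lemma}\label{l1}
For each $D\ge2$, the equations
\begin{equation}\label{kappa}
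\kappa\Big(1-\cos\frac\vartheta D\Big)=\frac12-\cos\vartheta,\qquad
\kappa\sin\frac\vartheta D=\sin\vartheta+\frac12\cot\frac\vartheta2
\end{equation}
have exactly one solution $(\kappa_D,\vartheta_D)$ with $\vartheta_D\in(\pi/3,\pi)$. Moreover, $0<\kappa_D<\sqrt3D$ and $\kappa_D=3\sqrt3D/\pi+\mathcal O(1)$.
\end{Lemma}

The proof is in Appendix \ref{p1}. We consider two alternative step-size conditions, each with a margin $\varepsilon\in(0,1)$:
\begin{gather}
(1-\varepsilon)\bC^{-1}\succeq\tfrac12\bH+\kappa_D\bL,\tag{C1}\label{C1}\\
(1-\varepsilon)\bC^{-1}\succeq\frac{D+1}{2D}\,\bH\quad\text{and}\quad(1-\varepsilon)\bC^{-1}\succeq\frac{3\sqrt3}{\pi}(D+1)\bL.\tag{C2}\label{C2}
\end{gather}

Each condition rests on a scalar inequality. For a frequency $\varphi$ and a parameter $\beta>0$, put $v_k=1-\cos k\varphi$, $v=v_1$, $u=v_D$, and
\begin{equation}\label{fun}
\begin{gathered}
\sn=2D-2\sum_{k=1}^{D-1}v_k-u=\sin(D\varphi)\cot\frac\varphi2,\\
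\sE=(1-\beta)v+\beta v_{D-1}+\beta u,\qquad\sF=\frac12-u-\beta\,\sn .
\end{gathered}
\end{equation}
Also let $\bar\kappa_D=\frac{\sqrt3}2\cot\frac\pi{6D}$, so that $\bar\kappa_D\le3\sqrt3D/\pi$.

\begin{Lemma}\label{l2}
\emph{(a)} There is $\beta\in(0,\frac1{4D}]$ such that $\kappa_D\sE+\sF\ge0$ for all $\varphi$.

\emph{(b)} There is $\beta\in(0,\frac1{4D}]$ such that $2\bar\kappa_D\beta u+\sF\ge0$ for all $\varphi$.

With $\kappa=\kappa_D$ in case (a) and $\kappa=\bar\kappa_D$ in case (b), we also have $\kappa\ge D/2$ and $2u\le9\kappa\sE$.
\end{Lemma}

The proof is in Appendix \ref{p2}. For $(\alpha^*,\omega^*)\in K$, define
\[
\Xi=\|\alpha^0-\alpha^*\|^2_{\bC^{-1}}+D\|\omega^0-\omega^*\|^2_{\bS^{-1}} .
\]
The next lemma bounds the total error caused by the lag, with a constant that does not depend on $D$.

\begin{Lemma}\label{l3}
Under Assumptions \ref{a1}--\ref{a4} and either \eqref{C1} or \eqref{C2},
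\[
\sum_{t\ge1}\Big(\|\alpha^t-\alpha^{t-D}\|^2_{\bL}+\|\alpha^t-\alpha^{t-1}\|^2_{\bC^{-1}}\Big)\le\frac{752\,\Xi}{\varepsilon^2}.
\]
\end{Lemma}

The proof is in Appendix \ref{p3}.

\begin{Theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a4} hold, together with \eqref{C1} or \eqref{C2}. Take any initial point and any $(\alpha^*,\omega^*)\in K$, and put $\Theta=800\,\Xi/\varepsilon^2$.
\begin{enumerate}
\item[(i)] The sequence $\alpha^t$ converges to a solution $\alpha^\infty$ of (P3). Along each residue class of $t$ modulo $D$, the pair $(\alpha^t,\omega^t)$ converges to a point of $K$.
\item[(ii)] For every $T\ge1$, the average $\bar\alpha^T=\frac1T\sum_{t=1}^T\alpha^t$ satisfies
\[
\|\bZ\bar\alpha^T\|_{\bS}\le\frac{2\sqrt{D\Theta}}T,\qquad
|H(\bar\alpha^T)-H(\alpha^*)|\le\frac{\Theta/2+2\sqrt{D\Theta}\,\|\omega^*\|_{\bS^{-1}}}T .
\]
\item[(iii)] The primal estimates satisfy $\sum_{t\ge1}\sum_{i,j}\sigma_{ij}\|y^t_{ij}-x_i^*\|^2\le\Theta$. In particular, $y_{ij}^t\to x_i^*$, and their averages satisfy $\sum_{i,j}\sigma_{ij}\|\bar y^T_{ij}-x_i^*\|^2\le\Theta/T$.
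\end{enumerate}
Condition \eqref{old} implies \eqref{C1} with $\varepsilon=1/2$, and under \eqref{old} one may take $\Theta=\Xi$.
\end{Theorem}

The proof is in Appendix \ref{p4}. We have not optimized the number $800$. The constants in the step-size condition, however, are exact.

To state this, let $\lambda=\tau_{\max}(\bC^{1/2}\bL\bC^{1/2})$. For $h>0$, let $\mathcal F_h$ be the following family of instances. There is one cluster of two agents, with $M=B=1$, $\bA_1=0$, $Y_1=\R^2$, $J=\R_+$ and $b_{11}+b_{12}\ge0$. The costs are $f_{1j}(x)=\sigma x^2/2$ with $\sigma=3/h$, and $g_{11}=g_{12}\in\{0,\mathbb I_{\{0\}}\}$. Then $h_{1j}=h$ and $\|\bZ\|_2^2=2$. On this family we use $\bC=c\mathbf I$ and $\bS=\rho\mathbf I$, so $\lambda=2c\rho$.

\begin{Theorem}\label{th2}
Let $D\ge2$.
\begin{enumerate}
\item[(i)] Take any network satisfying Assumption \ref{a1} and any step sizes with $\kappa_D\lambda=1$. There are quadratic instances, with compact $Y_i,J$ and arbitrarily small $\bH$, on which $\bZ\alpha^t\not\to0$ for some initial point.
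\item[(ii)] Let $N=1$, $Y_1=\R^{n_1M}$ and $\kappa_D\lambda\ge1$. Then every instance has an initial point for which $\bZ\alpha^t\not\to0$. If $\kappa_D\lambda>1$, it has one for which $\alpha^t$ is unbounded.
\item[(iii)] If $ch\ge2$, the primal estimates fail to converge for some instance in $\mathcal F_h$ and some initial point. If $2c\rho\kappa_D>1$ and $h$ is small enough, they are unbounded for some such instance and initial point.
\item[(iv)] Suppose that $c,\rho$ give the conclusion of Theorem \ref{th1}(i) on all of $\mathcal F_h$, from every initial point. For $R,\Omega>0$, let $\mathcal E_T$ be the supremum of $|H(\bar\alpha^T)-H(\alpha^*)|$ over the instances in $\mathcal F_h$ and initial points with $\omega^0=0$, $\|\alpha^0-\alpha^*\|\le R$ and $\|\omega^*\|\le\Omega$ for some $(\alpha^*,\omega^*)\in K$. Then
\[
\liminf_{T\to\infty}T\mathcal E_T\ge\tfrac1{16}\big(hR^2+D\|\bZ\|_2R\Omega\big).
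\]
\end{enumerate}
\end{Theorem}

The proof is in Appendix \ref{p5}.

\begin{Remark}[The region of safe step sizes]
By parts (i) and (iii), neither coefficient in \eqref{C1} can be lowered, however much the other is raised. More precisely, call a pair of positive numbers $(\eta,\ell)$ safe if Theorem \ref{th1}(i) holds whenever $\max_{i,j}c_{ij}h_{ij}\le\eta$ and $\lambda\le\ell$. Then
\[
\Big\{\eta<\frac{2D}{D+1},\ \ell<\frac\pi{3\sqrt3(D+1)}\Big\}\ \subseteq\ \{\text{safe pairs}\}\ \subseteq\ \Big\{\eta<2,\ \ell<\frac1{\kappa_D}\Big\}.
\]
The sides of the two rectangles agree up to a factor $1+\mathcal O(1/D)$.
\end{Remark}

\begin{Remark}[The tuned rate]
Let $h=\max_{i,j}h_{ij}$, $\omega^0=0$, $\|\alpha^0-\alpha^*\|\le R$ and $\|\omega^*\|\le\Omega$. Choose the uniform steps $\rho=\Omega/(\|\bZ\|_2R)$ and $1/c=h+2\kappa_D\rho\|\bZ\|_2^2$. Then \eqref{C1} holds with $\varepsilon=1/2$, and $\Xi\le hR^2+5D\|\bZ\|_2R\Omega$. Theorem \ref{th1} gives
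\[
|H(\bar\alpha^T)-H(\alpha^*)|+\Omega\|\bZ\bar\alpha^T\|=\mathcal O\Big(\frac{hR^2+D\|\bZ\|_2R\Omega}T\Big)
\]
with an absolute constant, and Theorem \ref{th2}(iv) matches this order. For uniform steps, with $R$ and $\Omega$ equal to the two norms, the numerator in \cite[Thm.~1]{WH} is at least $R^2/(2c)+4D\Omega^2/\rho$. Under \eqref{old}, this is at least $hR^2/2+4D^{3/2}\|\bZ\|_2R\Omega$.
\end{Remark}

\begin{Remark}[Local step sizes]
A weighted Laplacian is at most twice its diagonal. Hence \eqref{C1} holds for some $\varepsilon$ if every agent chooses $1/c_{ij}>h_{ij}/2+2\kappa_D\sum_{e\ni ij}\rho_e$. No global eigenvalue has to be computed.
\end{Remark}

\section{Numerical Illustration}

The following table evaluates \eqref{kappa}; it does not report a simulation. In the first row, $\kappa_2=(2+\sqrt{13})/3$. The last row uses the delay bound of the commodity market example in \cite{WH}.

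\begin{center}
\begin{tabular}{ccccc}
\toprule
$q$&$D$&$2D^2$&$\kappa_D$&$2D^2/\kappa_D$\\
\midrule
0&2&8&1.87&4.3\\
1&4&32&4.88&6.6\\
10&22&968&34.3&28.2\\
\bottomrule
\end{tabular}
\end{center}

For a given $c$, the multiplier step $\rho$ can be increased by at least the factor in the last column. This affects the actual error as well as the bound. By \eqref{alg2},
\[
\rho T\,\bZ\bar\alpha^T=\sum_{k=0}^{D-1}(\omega^{T-k}-\omega^0),
\]
and each term on the right lies in the range of $\bZ$. If the optimal multiplier is unique modulo $\ker\bZ^\top$, Theorem \ref{th1}(i) shows that the right side has a limit independent of $c$ and $\rho$. The leading term of the consensus error is then proportional to $1/\rho$.

\section{Conclusion}

We have determined how the lag restricts the step sizes of the Asyn-DDPG algorithm. The restriction is linear in the lag, and its exact coefficient for general nonsmooth convex costs equals the one for a scalar linear recursion. The enlarged range gives convergence of the iterates without compact dual sets, and an ergodic rate of the best order that safe constant step sizes allow. For a fixed $D$, the exact boundary of the safe region between our inner and outer bounds remains open.

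\section{Appendix}

\subsection{Proof of Lemma \ref{l1}}\label{p1}

Let $\psi(\vartheta)=\sin\vartheta+\frac12\cot\frac\vartheta2=(\frac32-\cos\vartheta)\cot\frac\vartheta2$. Dividing the two equations in \eqref{kappa} gives
\[
\frac{\tan(\vartheta/(2D))}{\tan(\vartheta/2)}=\frac{1-2\cos\vartheta}{3-2\cos\vartheta}.
\]
On $(\pi/3,\pi)$, the right side increases from $0$ to $3/5$. The left side decreases from a positive value to $0$, since its logarithmic derivative is $1/(D\sin(\vartheta/D))-1/\sin\vartheta<0$. So the solution exists and is unique, and $\kappa_D>0$.

With $u=1-\cos\vartheta$, we have $\psi'=1-u-1/(2u)<0$. Thus $\psi(\vartheta_D)<\psi(\pi/3)=\sqrt3$. Also $\sin(\vartheta_D/D)\ge\sin(\pi/(3D))\ge1/D$, so $\kappa_D<\sqrt3D$. The first equation in \eqref{kappa} now gives $\frac12-\cos\vartheta_D=\mathcal O(1/D)$, and hence $\vartheta_D=\pi/3+\mathcal O(1/D)$. The second equation gives the asymptotic formula. \qed

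\subsection{Proof of Lemma \ref{l2}}\label{p2}

By symmetry and periodicity, assume $\varphi\in[0,\pi]$. Expanding $\cos(D\varphi-\varphi)$ gives
\begin{equation}\label{Eid}
\sE=(1-\beta\sn)v+\beta u(2-v)=1+\beta u-(1-\beta u)\cos\varphi-\beta\sin(D\varphi)\sin\varphi .
\end{equation}

\emph{Step 1: the interval $[0,\pi/D]$.} On this interval we use $u\in[0,2]$ as the variable, and primes denote derivatives in $u$. For $1\le k<D$, the derivative
\[
v_k'=\frac{k\sin k\varphi}{D\sin D\varphi}
\]
is positive and increasing, because $x\cot x$ decreases on $(0,\pi)$. So each $v_k$ is increasing and convex in $u$, while $\sn$ is decreasing and concave.

For (a), write $\kappa_D\sE+\sF=P_0+\beta P_1$, where
\[
P_0=\kappa_Dv+\tfrac12-u,\qquad P_1=\kappa_D(u-v+v_{D-1})-\sn .
\]
Consider the point $\varphi=\vartheta_D/D$. There $u\in(\frac12,2)$, and \eqref{kappa} reads
\[
\kappa_Dv=u-\tfrac12,\qquad\kappa_Du\sin\varphi=(u+\tfrac12)\sin\vartheta_D .
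\]
Thus $P_0=0$. By \eqref{Eid} and $2-v=\sin\varphi\cot(\varphi/2)$, also
\[
P_1=\cot\frac\varphi2\,\big(\kappa_Du\sin\varphi-(\kappa_Dv+1)\sin\vartheta_D\big)=0 .
\]
At the same point,
\[
-P_0'=1-\kappa_Dv'=1-\frac1D\Big(1+\frac1{2u}\Big)>0,\qquad P_1'>1-\kappa_Dv'=-P_0',
\]
where we used $-\sn'\ge1$. Choose $\beta=-P_0'/P_1'\in(0,1)$. By \eqref{fun}, $\kappa_D\sE+\sF$ is then convex in $u$. Its value and derivative vanish at an interior point, so it is nonnegative on $[0,2]$.

For (b), note that $\sn=\bar\kappa_D$ at $u=\frac12$. Put $s=-\sn'(\frac12)>0$ and $\beta=1/(2\bar\kappa_D+s)$. Concavity gives $\sn\le\bar\kappa_D-s(u-\frac12)$, and therefore
\[
2\bar\kappa_D\beta u+\sF\ge(u-\tfrac12)\big(\beta(2\bar\kappa_D+s)-1\big)=0 .
\]
In both cases the inequality at $\varphi=0$ says $\frac12-2D\beta\ge0$. Hence $\beta\le1/(4D)$.

\emph{Step 2: the other frequencies.} Given $\varphi\in[0,\pi]$, let $\varphi_0=D^{-1}\arccos(\cos D\varphi)$. Then $\varphi_0\le\min\{\varphi,\pi/D\}$, the two frequencies have the same $u$, and $\sin D\varphi\le\sin D\varphi_0$. It follows that $\sn(\varphi)\le\sn(\varphi_0)$; when $\varphi_0=0$, use $\sn\le2D$. So $\sF(\varphi)\ge\sF(\varphi_0)$.

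Next, let $g(s)=(1-\beta u)\cos s+\beta\sin(D\varphi_0)\sin s$. Clearly $g'\le0$ on $[\pi/2,\pi]$. On $[\varphi_0,\pi/2]$ we have $\sin D\varphi_0\le D\sin s$, so $g'(s)\le(-1+2\beta+D\beta)\sin s\le0$. By \eqref{Eid},
\[
\sE(\varphi)\ge1+\beta u-g(\varphi)\ge1+\beta u-g(\varphi_0)=\sE(\varphi_0).
\]
Thus (a) and (b) hold at all frequencies.

\emph{Step 3: the last assertions.} At $\varphi=\pi/D$ we have $u=2$, $\sn=0$ and $\sE\le v+4\beta$. In either case this gives
\[
\kappa\big(1-\cos(\pi/D)+4\beta\big)\ge\tfrac32 .
\]
Since $1-\cos(\pi/D)\le2/D$ and $4\beta\le1/D$, we get $\kappa\ge D/2$. Finally, $u\le D^2v$ at every frequency, so
\[
\kappa\sE\ge\kappa\Big(\frac3{4D^2}+\beta\Big)u\ge\frac{3\kappa}{2\pi^2}\Big(\frac{\pi^2}{2D^2}+4\beta\Big)u\ge\frac9{4\pi^2}u\ge\frac29u .
\]
This proves the lemma. \qed

\subsection{Proof of Lemma \ref{l3}}\label{p3}

\emph{Step 1: the multiplier.} Take $\beta$ from Lemma \ref{l2}(a) under \eqref{C1}, and from Lemma \ref{l2}(b) under \eqref{C2}. For a sequence $z$ that vanishes for $t\le0$, define
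\[
(\cM z)_t=z_t-\sum_{k=0}^Dm_kz_{t-k},\qquad m_0=m_D=\beta,\quad m_1=\dots=m_{D-1}=2\beta .
\]
The weights sum to $2D\beta\le\frac12$. With $\hat z(\varphi)=\sum_tz_te^{-\ii t\varphi}$, the symbol of $\cM$ is
\[
\sM=\sR+\ii\beta u\cot(\varphi/2),\qquad\sR=1-\beta\sn .
\]
Since $|\sM-1|\le\frac12$, we have $\frac12\le\sR\le\frac32$ and $|\sM|^2/\sR\le2-3/(4\sR)\le\frac32$. By \eqref{Eid},
\[
\operatorname{Re}\big[\overline{\sM}(1-e^{-\ii\varphi})\big]=\sR v+\beta u(2-v)=\sE .
\]
Put $\sJ=v|\sM|^2/\sR=\sR v+\beta^2u^2(2-v)/\sR$. As $\beta u/\sR\le1/D$,
\begin{equation}\label{JE}
0\le\sJ\le\sE,\qquad\sJ+2\beta u=(1+\beta u/\sR)\sE\le(1+1/D)\sE .
\end{equation}
We claim that, at every frequency,
\begin{equation}\label{freq}
\tfrac12\sJ\bH-\sF\bL\preceq(1-\varepsilon)\sE\,\bC^{-1}.
\end{equation}
Under \eqref{C1}, the left side is at most $\sE(\frac12\bH+\kappa_D\bL)$. Under \eqref{C2}, it is at most
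\[
\tfrac12\sJ\bH+2\beta u\bar\kappa_D\bL\preceq\frac{(1-\varepsilon)(\sJ+2\beta u)}{1+1/D}\,\bC^{-1},
\]
and \eqref{JE} applies. In both cases $\kappa\bL\preceq\bC^{-1}$, with $\kappa$ as in Lemma \ref{l2}. We therefore also have
\begin{equation}\label{aux}
\bH\preceq2\bC^{-1},\qquad D\bL\preceq2\bC^{-1},\qquad2u\bL\preceq9\sE\,\bC^{-1}.
\end{equation}

\emph{Step 2: the error equation.} Define the nonnegative convex functions
\begin{align*}
\tilde H_s(z)&=H_s(\alpha^*+z)-H_s(\alpha^*)-\nabla H_s(\alpha^*)^\top z,\\
\tilde H_r(z)&=H_r(\alpha^*+z)-H_r(\alpha^*)+(\nabla H_s(\alpha^*)+\bZ^\top\omega^*)^\top z,
\end{align*}
which vanish at $0$. Put $\bU=\bS^{1/2}\bZ$, $w_t=\bS^{-1/2}(\omega^t-\omega^*)$, $\Delta_t=\alpha^t-\alpha^{t-1}$ and $a_t=\nabla\tilde H_s(\alpha^{t-1}-\alpha^*)$. By \eqref{alg1} and \eqref{alg2}, for $t\ge1$ there is $r_t\in\partial\tilde H_r(\alpha^t-\alpha^*)$ with
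\begin{equation}\label{err}
a_t+r_t=-\bC^{-1}\Delta_t-\bU^\top(w_{t-D}+\bU\alpha^{t-D}),\qquad w_t=w_{t-D}+\bU\alpha^t .
\end{equation}

Fix $T\ge1$ and write $z_\circ=\alpha^0-\alpha^*$. Let $z_t=\alpha^t-\alpha^*$ for $1\le t\le T$, and $z_t=0$ for $t\le0$. For $t>T$, define $z_t$ recursively by
\begin{equation}\label{ext}
(\cM z)_t=0 .
\end{equation}
Then $\|z_t\|\le\frac12\max_{1\le k\le D}\|z_{t-k}\|$ for $t>T$, so $z$ decays geometrically.

For the rest of this proof, we extend the other sequences consistently with $z$. Set
\[
p_t=\bU z_t,\qquad\delta_t=p_t-p_{t-D},\qquad\Delta_t=z_t-z_{t-1}-\mathbf 1_{t=1}z_\circ .
\]
Let $w_t=w_{t-D}+p_t$ for all $t\ge1$, and $a_t=0$ outside $[1,T]$. The values of $\Delta_t$, $w_t$ and $a_t$ on $[1,T]$ are unchanged. On that interval, \eqref{err} becomes
\begin{equation}\label{err2}
a_t+r_t=-\bC^{-1}\Delta_t-\bU^\top\big(w_t-\delta_t+\mathbf 1_{t\le D}\bU z_\circ\big).
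\end{equation}
Inner products and norms of sequences are sums over $t\ge1$. The symbol $\int$ denotes the mean over $\varphi\in[-\pi,\pi]$.

\emph{Step 3: the use of convexity.} Let $\Phi_t=\tilde H_r(z_t)$ for $t\le T$. For $1\le t\le T$ we have $r_t^\top z_t\ge\Phi_t$ and $r_t^\top(z_t-z_{t-k})\ge\Phi_t-\Phi_{t-k}$. Add these with weights $1-2D\beta$ and $m_k$. This gives $r_t^\top(\cM z)_t\ge(\cM\Phi)_t$. Since $\Phi$ is nonnegative and vanishes for $t\le0$,
\begin{equation}\label{zf1}
\sum_{t=1}^Tr_t^\top(\cM z)_t\ge(1-2D\beta)\sum_{t=1}^T\Phi_t\ge0 .
\end{equation}

The function $\tilde H_s$ is convex and $1$-smooth in the norm $\|\cdot\|_{\bH}$. Hence \cite[Thm.~2.1.5]{Nes}, for all $x$ and $x'$,
\begin{equation}\label{interp}
\tilde H_s(x')\ge\tilde H_s(x)+\nabla\tilde H_s(x)^\top(x'-x)+\tfrac12\|\nabla\tilde H_s(x')-\nabla\tilde H_s(x)\|^2_{\bH^{-1}}.
\end{equation}
Let $\tilde z=z-\Delta-\bH^{-1}a$, so that $\tilde z_t=\alpha^{t-1}-\alpha^*-\bH^{-1}a_t$ on $[1,T]$. On this interval let $\Psi_t=\tilde H_s(\alpha^{t-1}-\alpha^*)-\frac12\|a_t\|^2_{\bH^{-1}}$, and let $\Psi_t=0$ for $t\le0$. Apply \eqref{interp} to pairs of points among $0$ and the errors $\alpha^{t-1}-\alpha^*$. It yields $\Psi_t\ge0$, $a_t^\top\tilde z_t\ge\Psi_t$ and $a_t^\top(\tilde z_t-\tilde z_{t-k})\ge\Psi_t-\Psi_{t-k}$. As in \eqref{zf1}, we get $\langle a,\cM\tilde z\rangle\ge0$.

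Add this inequality to \eqref{zf1} and substitute \eqref{err2}. By \eqref{ext}, all sums may be extended to infinity. We obtain
\begin{equation}\label{four}
\underbrace{\langle\bC^{-1}\Delta,\cM z\rangle}_{I_1}+\underbrace{\langle w-\delta,\cM p\rangle}_{I_2}+\underbrace{\sum_{t=1}^D(\bU z_\circ)^\top(\cM p)_t}_{I_3}+\underbrace{\langle a,\cM(\Delta+\bH^{-1}a)\rangle}_{I_4}\le0 .
\end{equation}

\emph{Step 4: the four terms.} Put $X^2=\int\sE\|\hat z\|^2_{\bC^{-1}}$ and $X_0=\|z_\circ\|_{\bC^{-1}}$. Parseval's identity, $\sE\ge(1-\beta)v$ and \eqref{aux} give
\begin{equation}\label{ctrl}
\sum_t\|z_t-z_{t-1}\|^2_{\bC^{-1}}\le\frac{2X^2}{1-\beta},\qquad\|\delta\|\le3X,\qquad\sqrt D\,\|\bU z_\circ\|\le\sqrt2X_0 .
\end{equation}
Since $z_1=z_1-z_0$, the first of these bounds gives
\[
I_1=X^2-(1-\beta)z_\circ^\top\bC^{-1}z_1\ge X^2-\sqrt2X_0X .
\]

The sequence $w$ is bounded but need not be square summable, so we sum $I_2$ by parts. Let $p^\Sigma_t=\sum_{k=0}^{D-1}p_{t-k}$ and $w^\Sigma_t=\sum_{k=0}^{D-1}w_{t-k}$. For $t\ge1$,
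\[
(\cM p)_t=p_t-\beta(p^\Sigma_t+p^\Sigma_{t-1}),\qquad p^\Sigma_t-p^\Sigma_{t-1}=\delta_t,\qquad w^\Sigma_t-w^\Sigma_{t-1}=p_t .
\]
The sum $\sum_t\delta_t^\top(p_t^\Sigma+p^\Sigma_{t-1})$ telescopes to zero. Hence $\langle\delta,\cM p\rangle=\langle\delta,p\rangle=\int u\|\hat p\|^2$.

Let $w_{\infty,1},\dots,w_{\infty,D}$ be the limits of $w_t$ along the residue classes modulo $D$. From $2w_t^\top p_t=\|p_t\|^2+\|w_t\|^2-\|w_{t-D}\|^2$, we get
\[
\langle w,p\rangle=\tfrac12\|p\|^2+\tfrac12\sum_k\|w_{\infty,k}\|^2-\tfrac D2\|w_0\|^2 .
\]
Next, exchange the order of summation and use $w^\Sigma_{s+D}=w^\Sigma_s+p^\Sigma_{s+D}$ for $s\ge0$:
\begin{align*}
\sum_{t\ge1}w_t^\top(p^\Sigma_t+p^\Sigma_{t-1})
&=\sum_{s\ge1}p_s^\top(w^\Sigma_{s+D-1}+w^\Sigma_{s+D})\\
&=\sum_{s\ge1}p_s^\top(w^\Sigma_{s-1}+w^\Sigma_s)+\sum_{s\ge1}p_s^\top(p^\Sigma_{s+D-1}+p^\Sigma_{s+D})\\
&=\Big\|\sum_kw_{\infty,k}\Big\|^2-D^2\|w_0\|^2+\int\sn\|\hat p\|^2 .
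\end{align*}
Since $\beta\|\sum_kw_{\infty,k}\|^2\le\frac14\sum_k\|w_{\infty,k}\|^2$, these identities give
\[
I_2\ge\int\sF\|\hat z\|^2_{\bL}-\tfrac D2\|w_0\|^2 .
\]

The vector $\sum_{t=1}^D(\cM p)_t$ is a combination of $p_1,\dots,p_D$ with coefficients in $[\frac12,1]$. Also $p_t=\delta_t$ for $t\le D$. By \eqref{ctrl},
\[
I_3\ge-\sqrt D\,\|\bU z_\circ\|\,\|\delta\|\ge-3\sqrt2X_0X .
\]

For $I_4$, use Parseval's identity and minimize over $\hat a$ at each frequency:
\[
I_4=\int\Big(\operatorname{Re}[\hat a^*\sM\hat\Delta]+\sR\|\hat a\|^2_{\bH^{-1}}\Big)\ge-\int\frac{|\sM|^2}{4\sR}\|\hat\Delta\|^2_{\bH}.
\]
Here $\hat\Delta=(1-e^{-\ii\varphi})\hat z-e^{-\ii\varphi}z_\circ$. Let $X_H^2=\int\frac12\sJ\|\hat z\|_{\bH}^2$. By \eqref{JE} and \eqref{aux}, $X_H\le X$. Moreover, $\int\frac{|\sM|^2}{4\sR}\|z_\circ\|^2_{\bH}\le\frac34X_0^2$. Minkowski's inequality gives
\[
I_4\ge-\big(X_H+\tfrac{\sqrt3}2X_0\big)^2\ge-X_H^2-\sqrt3X_0X-\tfrac34X_0^2 .
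\]

\emph{Step 5: conclusion.} By \eqref{freq}, $X^2+\int\sF\|\hat z\|^2_{\bL}-X_H^2\ge\varepsilon X^2$. Since $\Xi=X_0^2+D\|w_0\|^2$, inequality \eqref{four} yields
\[
\varepsilon X^2\le(4\sqrt2+\sqrt3)X_0X+\tfrac34X_0^2+\tfrac D2\|w_0\|^2\le7.4\sqrt\Xi\,X+0.75\,\Xi .
\]
Therefore $X\le7.5\sqrt\Xi/\varepsilon$. For $1\le t\le T$ we have $\bU(\alpha^t-\alpha^{t-D})=\delta_t-\mathbf 1_{t\le D}\bU z_\circ$. So \eqref{ctrl} gives
\begin{align*}
\sum_{t=1}^T\|\alpha^t-\alpha^{t-D}\|^2_{\bL}&\le(3X+\sqrt2X_0)^2\le576\,\Xi/\varepsilon^2,\\
\sum_{t=1}^T\|\alpha^t-\alpha^{t-1}\|^2_{\bC^{-1}}&\le\big(\sqrt{8/3}\,X+X_0\big)^2\le176\,\Xi/\varepsilon^2 .
\end{align*}
As $T$ was arbitrary, the lemma follows. \qed

\subsection{Proof of Theorem \ref{th1}}\label{p4}

We return to the true sequences in \eqref{err}. Define
\begin{gather*}
\mathcal G(\alpha)=H(\alpha)-H(\alpha^*)+\omega^{*\top}\bZ\alpha=(\tilde H_s+\tilde H_r)(\alpha-\alpha^*)\ge0,\\
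V_t=\|\alpha^t-\alpha^*\|^2_{\bC^{-1}}+\sum_{k=0}^{D-1}\|w_{t-k}\|^2,
\end{gather*}
so that $V_0=\Xi$. Convexity and the descent lemma give
\[
\mathcal G(\alpha^t)\le(a_t+r_t)^\top(\alpha^t-\alpha^*)+\tfrac12\|\Delta_t\|^2_{\bH}.
\]
Substitute \eqref{err}, and use $\bU\alpha^*=0$ together with the identities
\begin{align*}
2\Delta_t^\top\bC^{-1}(\alpha^t-\alpha^*)&=\|\alpha^t-\alpha^*\|^2_{\bC^{-1}}-\|\alpha^{t-1}-\alpha^*\|^2_{\bC^{-1}}+\|\Delta_t\|^2_{\bC^{-1}},\\
2(w_{t-D}+\bU\alpha^{t-D})^\top\bU\alpha^t&=\|w_t\|^2-\|w_{t-D}\|^2+\|\alpha^{t-D}\|^2_{\bL}-\|\alpha^t-\alpha^{t-D}\|^2_{\bL}.
\end{align*}
The result is
\begin{equation}\label{fejer}
V_t+2\mathcal G(\alpha^t)+\|\alpha^{t-D}\|^2_{\bL}\le V_{t-1}+\|\alpha^t-\alpha^{t-D}\|^2_{\bL}+\|\Delta_t\|^2_{\bH}-\|\Delta_t\|^2_{\bC^{-1}}.
\end{equation}
Since $\bH\preceq2\bC^{-1}$, the right side is at most $V_{t-1}+\epsilon_t$, where $\epsilon_t$ is the $t$th summand in Lemma \ref{l3}. Hence, for every $T$,
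\begin{equation}\label{sum}
V_T+\sum_{t=1}^T\big(2\mathcal G(\alpha^t)+\|\alpha^{t-D}\|^2_{\bL}\big)\le\Theta .
\end{equation}

Condition \eqref{old} implies \eqref{C1} with $\varepsilon=\frac12$, because $\kappa_D<\sqrt3D\le D^2$. As in \cite{WH}, the Cauchy--Schwarz inequality gives $\sum_{t=1}^T\|\alpha^t-\alpha^{t-D}\|_{\bL}^2\le D^2\sum_{t=1}^T\|\Delta_t\|_{\bL}^2$. So under \eqref{old} the error terms in \eqref{fejer} have a nonpositive sum, and \eqref{sum} holds with $\Theta=\Xi$.

\emph{Part (i).} By \eqref{sum} and Lemma \ref{l3}, the iterates are bounded, $\bZ\alpha^t\to0$ and $\Delta_t\to0$. Choose multiples $t_n\to\infty$ of $D$ such that $\alpha^{t_n}\to\alpha^\infty$ and $\omega^{t_n-k}\to\omega^{\infty,k}$ for $0\le k<D$. Pass to the limit in the optimality condition of \eqref{alg1} at $t=t_n-k+D$. The graph of $\partial H_r$ is closed, so $(\alpha^\infty,\omega^{\infty,k})\in K$ for each $k$.

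Now redefine $V_t$ with $\alpha^*=\alpha^\infty$ and $w_t=\bS^{-1/2}(\omega^t-\omega^{\infty,k})$ for $t\equiv-k\pmod D$. The derivation of \eqref{fejer} at time $t$ involves only $w_t$ and $w_{t-D}$, and these refer to the same saddle point. So $V_t\le V_{t-1}+\epsilon_t$ still holds. Since $\sum_t\epsilon_t<\infty$ and $V_{t_n}\to0$, we conclude that $V_t\to0$.

\emph{Part (ii).} Summing the multiplier update gives $T\bU\bar\alpha^T=\sum_{k=0}^{D-1}(w_{T-k}-w_0)$. The norm of this vector is at most $\sqrt{DV_T}+\sqrt{DV_0}\le2\sqrt{D\Theta}$. By convexity and \eqref{sum}, $0\le\mathcal G(\bar\alpha^T)\le\Theta/(2T)$. The second bound follows from $H(\bar\alpha^T)-H(\alpha^*)=\mathcal G(\bar\alpha^T)-\omega^{*\top}\bZ\bar\alpha^T$.

\emph{Part (iii).} Each $f^\circ_{ij}$ is convex and $(1/\sigma_{ij})$-smooth, and $\nabla f_{ij}^\circ(\bW_{ij}\alpha^*_{ij})=x_i^*$ by Section \ref{sdual}. The analogue of \eqref{interp} for these functions gives
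\[
\sum_{i,j}\sigma_{ij}\|y_{ij}^t-x_i^*\|^2\le2\tilde H_s(\alpha^t-\alpha^*)\le2\mathcal G(\alpha^t).
\]
Sum over $t$ and use \eqref{sum}. The bound for the averages follows by convexity. \qed

\medskip
The proofs of Lemma \ref{l3} and part (i) do not use the cluster structure. They apply to \eqref{alg1}--\eqref{alg2} whenever $K\ne\emptyset$, $H_r$ is proper, closed and convex, and $H_s$ is convex and $1$-smooth in a norm $\|\cdot\|_{\bH}$.

\subsection{Proof of Theorem \ref{th2}}\label{p5}

\emph{Step 1: a scalar recursion.} For $k>0$ and $m\ge0$, consider
\begin{equation}\label{scalar}
k\big(\chi_t-(1-m)\chi_{t-1}\big)+\eta_{t-D}+\chi_{t-D}=0,\qquad\eta_t=\eta_{t-D}+\chi_t\qquad(t\ge1),
\end{equation}
with $\chi_t=0$ and $\eta_t=1$ for $t\le0$. We prove two facts.
\begin{enumerate}
\item[(A)] If $k=\kappa_D$ and $m=0$, then $\chi_t$ is bounded and does not tend to zero.
\item[(B)] If $k<\kappa_D$, then $\chi_t$ is unbounded for all sufficiently small $m\ge0$.
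\end{enumerate}
The generating function is
\begin{gather*}
\sum_{t\ge1}\chi_ts^t=-\frac{s(1+s+\dots+s^{D-1})}{Q(s)},\\
Q(s)=k\big(1-(1-m)s\big)(1-s^D)+s^D(2-s^D).
\end{gather*}
We have $Q(0)=k$, and $Q=1$ at every $D$th root of unity. Hence every root of $Q$ is a pole. The polynomial $Q$ has degree $2D$ and leading coefficient $-1$, so its roots depend continuously on $(k,m)$.

Let $m=0$. The roots are the solutions of $P(s)=k$, where
\[
P(s)=-\frac{s^D(2-s^D)}{(1-s)(1-s^D)} .
\]
For $s=e^{-\ii\vartheta/D}$, the real and imaginary parts of $Q(s)/(1-s^D)=0$ are the equations \eqref{kappa} with $\kappa=k$. So there is a root on the unit circle when $k=\kappa_D$. For any $k>0$, a root on the unit circle has $\cos\vartheta\le\frac12$, and there
\[
\operatorname{Re}\frac{sP'(s)}{P(s)}=\frac{D-1}2+D\,\frac{1-2\cos\vartheta}{5-4\cos\vartheta}>0 .
\]
Such a root is therefore simple, and its modulus has a positive derivative with respect to $k$. As $k$ decreases, roots can enter the open unit disk but cannot leave it, and one enters at $k=\kappa_D$. Thus there is a pole in the open disk for every $k<\kappa_D$. It persists for small $m>0$, which proves (B).

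For $k>\kappa_D$ and $m=0$, recursion \eqref{scalar} is \eqref{alg1}--\eqref{alg2} with $H_s=H_r=0$, $\bZ=\bS=1$ and $\bC=1/k$. Condition \eqref{C1} holds for small $\bH>0$ and $\varepsilon>0$. By the last paragraph of Appendix \ref{p4}, $\chi_t\to0$, so there is no pole in the open disk. By continuity there is none for $k=\kappa_D$ either. At that value there are poles on the unit circle, and all of them are simple. Partial fractions now give (A).

\emph{Step 2: embedding in a network.} Let $\bG$ be the edge-by-vertex incidence matrix of $G$, and put $\bC_0=\operatorname{diag}(c_{ij})$ and $\bS_0=\operatorname{diag}(\rho_e)$. On each $\theta$-coordinate, $\bL$ acts as $\bG^\top\bS_0\bG$. On each $\gamma$-coordinate it acts as the weighted Laplacian of a subgraph. So $\lambda>0$ is the largest eigenvalue of $\bC_0\bG^\top\bS_0\bG$. Let $\mathbf v$ be a corresponding eigenvector, and note that $\bG\mathbf v\ne0$. For any constant $\varsigma$, the linear system
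\begin{equation}\label{lin}
z^t=(1-m)z^{t-1}-\bC_0\bG^\top(\zeta^{t-D}+\bS_0\bG z^{t-D}),\qquad\zeta^t=\zeta^{t-D}+\bS_0\bG z^t
\end{equation}
has the solution $z^t=\varsigma\chi_t\mathbf v$, $\zeta^t=\varsigma\eta_t\bS_0\bG\mathbf v$, where $k=1/\lambda$ in \eqref{scalar}.

\emph{Part (i).} Take $M=B=1$, $f_{ij}(x)=\sigma x^2/2$, $g_{ij}=0$, $\bA_i=0$, $b_{ij}=0$, $Y_i=\{0\}$ and $J=[0,2]$. Assumption \ref{a3} holds with zero multipliers, and $\bH\to0$ as $\sigma\to\infty$. While the projection onto $J$ is inactive, $z^t=\theta^t-\mathbf 1$ and the $\theta$-part of $\omega^t$ obey \eqref{lin} with $m=0$. By (A), the solution in Step 2 stays inside $J$ for small $\varsigma>0$, and $\bG\theta^t\not\to0$.

\emph{Part (ii).} Let $\mathbf e$ be a unit vector in $\ker\mathsf L^1$. The gradient of $H_s$ with respect to $\gamma_{1j}$ lies in the range of $\mathsf L^1_j$, so it is orthogonal to $\mathbf e$. There is no projection on the $\gamma$-blocks. Therefore the numbers $z^t_j=\mathbf e^\top\gamma^t_{1j}$ and the matching components of $\omega^t$ obey \eqref{lin} with $m=0$, whatever the costs are. Apply (A) and (B).

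\emph{Part (iii).} Take $b_{11}=b_{12}=0$. In $\mathcal F_h$ we have $\bW_{11}=(-1,-1,1,0)$ and $\bW_{12}=(-1,1,-1,0)$. First let $g_{1j}=\mathbb I_{\{0\}}$, so that $g_{1j}^\circ=0$. Start from $\alpha^0_{11}=-\bW_{11}^\top$, $\alpha^0_{12}=\bW_{12}^\top$ and $\omega^0=0$. Then $\bZ\alpha^0=0$ and $\nabla H_s(\alpha^0)=h\alpha^0$. Hence $\alpha^t=(1-ch)^t\alpha^0$ and $y^t_{12}=h(1-ch)^t$, which does not converge if $ch\ge2$.

Next let $g_{1j}=0$ and $\mu^0=0$, and put $z_j^t=(1,-1)\gamma^t_{1j}/\sqrt2$. These numbers obey \eqref{lin} with $m=2c/\sigma=2ch/3$, and $|y^t_{1j}|=\sqrt2|z_j^t|/\sigma$. Fact (B) gives the second assertion.

\emph{Part (iv).} By parts (ii) and (iii) and Lemma \ref{l2}, we must have $1/c>h/2$ and $1/c>2\kappa_D\rho\ge D\rho$. We use two instances with $g_{1j}=0$, $\mu^0=0$ and $\gamma^0=0$. These blocks stay zero, so along the iterates $H=b_{11}\theta_{11}+b_{12}\theta_{12}$. In both instances $\alpha^*=0$ is optimal, with value $0$.

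First take $b_{11}=b_{12}=R/(2\sqrt2cT)$ and $\theta^0_{1j}=R/\sqrt2$, with $\omega^*=0$. For $t\le T$ we have $\theta^t_{1j}=\theta^0_{1j}-cb_{1j}t\ge R/(2\sqrt2)$. Hence $T\mathcal E_T\ge R^2/(4c)$.

Second take $b_{11}=-\Omega$, $b_{12}=\Omega$ and $\alpha^0=0$. Let $\zeta$ be the multiplier of the constraint $\theta_{11}-\theta_{12}=0$. The term $(\zeta-\Omega)(\theta_{11}-\theta_{12})$ is bounded below on $\R_+^2$ only if $\zeta=\Omega$. So every saddle point has $\zeta=\Omega$, and one of them has $\|\omega^*\|=\Omega$. By the assumed convergence,
\[
\rho T(\bar\theta^T_{11}-\bar\theta^T_{12})=\sum_{k=0}^{D-1}\zeta^{T-k}\longrightarrow D\Omega .
\]
Thus $T|H(\bar\alpha^T)|\to D\Omega^2/\rho$.

The larger of $R^2/(4c)$ and $D\Omega^2/\rho$ is at least $hR^2/8$. It is also at least their geometric mean, which is at least $DR\Omega/2$. Averaging these two bounds and using $\|\bZ\|_2=\sqrt2$ completes the proof. \qed

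\end{document}
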